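# When do residual steps reach a solution? Asymptotically linear systems and the role of symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral residual methods solve $F(x)=0$ by steps $x\mapsto x-tF(x)$ with real $t$. We ask when such steps can reach a solution if the Jacobian $J$ is allowed to be indefinite and singular. We prove that they can come arbitrarily close to a solution, from every starting point, if $J$ is symmetric and tends to a nonsingular matrix at infinity at a Dini rate. Without symmetry this is false.

We also determine the nonsingular $n\times n$ matrices $A$ for which the same conclusion holds for every continuous map $F(x)=Ax+o(\|x\|)$. They are the matrices with $n$ distinct real eigenvalues, and for them at most $n(n+3)/2$ steps reach an exact solution. For symmetric systems with $J$ and $F(x)-Ax$ bounded, where $A$ is nonsingular and its negative eigenvalues are simple, $O(\epsilon^{-2})$ steps reach residual $\epsilon$. The constant depends on norm bounds and spectral gaps, but not on $n$.

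The step lengths come from topological arguments. A randomized safeguard turns each of these results into almost sure global convergence of a derivative-free residual method. We do not claim that the safeguard is efficient in practice.

**Keywords:** Residual methods; Symmetric systems of equations; Global convergence; Finite termination; Borsuk–Ulam theorem.

## 1 Introduction

We consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous. We call (1) *symmetric* if $F$ is continuously differentiable and its Jacobian $J(x)$ is symmetric for every $x$. A *residual method* moves only by steps

$$x_{k+1}=x_k-t_kF(x_k),\qquad t_k\in\mathbb R. \tag{2}$$

Such steps need no derivatives and very little storage.

The methods SANE [11] and DF-SANE [10] combine the Barzilai–Borwein step length [4] with a nonmonotone search along $\pm F(x_k)$. Arzani and Peyghami [2] added a dwindling filter and a relaxed nonmonotone rule for symmetric systems. When their filter accepts only finitely many points, their analysis gives, like that of [10], a limit point $x^*$ with

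$$\langle J(x^*)F(x^*),F(x^*)\rangle=0. \tag{3}$$

This forces $F(x^*)=0$ if $J(x^*)$ is definite. For an indefinite Jacobian, (3) typically holds on a whole hypersurface. Symmetry is assumed in [2], but the proof of (3) does not use it.

Stronger conclusions have required further conditions on the Jacobian. Grapiglia and Chorobura [8] obtain logarithmic complexity for strongly monotone maps. Meli, Morini, Porcelli, and Sgattoni [14] give conditions under which a limit point with nonsingular Jacobian is a solution. Birgin and Martínez [6] improve robustness by adding secant steps, which leave the class (2).

For symmetric indefinite systems, Li and Fukushima [12] prove global convergence of a quasi-Newton method when the Jacobian is uniformly nonsingular. Su, Zhang, and Zhao [18] recently obtained a dimension-free linear rate when it is bounded and uniformly nonsingular on the whole space. Steps of both signs also solve convex–concave saddle problems with a known splitting [16].

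These results leave a basic question open. Is the gap between (3) and (1) caused by the rule for choosing $t_k$, or by the direction $F(x_k)$ itself? We study this question for asymptotically linear maps, $F(x)=Ax+o(\|x\|)$ with $A$ nonsingular. This is the classical nonresonant setting of semilinear problems [1]. The Jacobian may be singular and change inertia, and $\|F\|$ may have many local minimizers that are not solutions. A solution exists by degree theory. The difficulty is that the set reachable by (2) may be thin and irregular, and it depends on $F$.

We prove three results, each valid for every starting point.

- **Symmetric systems (Theorem 1).** Suppose that $J(x)\to A$ at a Dini rate, for which $\|J(x)-A\|=O(1/\log^2\|x\|)$ is enough. Then residual steps can come arbitrarily close to a solution. The inertia and the eigenvalue multiplicities of $A$ are arbitrary. The statement fails without symmetry, already for $n=2$ and $A=I$.
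- **General systems (Theorem 2).** If $A$ has $n$ distinct real eigenvalues, then for every continuous asymptotically linear $F$, at most $n(n+3)/2$ steps reach an exact solution. For every other nonsingular $A$, a smooth bounded perturbation of $Ax$ defeats all residual methods on an open set of starting points.
- **Large symmetric systems (Theorem 3).** Suppose that $J$ and $F(x)-Ax$ are bounded and that the $d$ negative eigenvalues of $A$ are simple. Then $O(\epsilon^{-2})$ steps, at most $d(d+1)/2$ of them negative, reach residual $\epsilon$. The constant depends only on norm bounds and spectral gaps.

These are statements about the existence of step lengths. Theorem 4 shows that, under any of the three sets of sufficient conditions, a random safeguard makes a residual method converge to the solution set with probability one. To our knowledge, no earlier convergence theorem for residual methods covers these classes.

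Several tools are classical. The map in Lemma 3 is built as in the linearization of contractions [17]. Constructing odd maps one dimension at a time is a standard use of the Borsuk–Ulam theorem [13]. The descent argument in Theorem 3 is related to the saddle point theorem [15] and to bisection for mountain passes [3]. What is new is the construction of the required families of points from residual steps alone.

Section 2 gives the algorithm, and Section 3 contains the theorems and their proofs. Section 4 gives examples that limit possible extensions. Section 5 concludes.

## 2 The new algorithm

For $t\in\mathbb R$ and $\mathbf t=(t_1,\dots,t_m)$, put

$$E_t(x)=x-tF(x),\qquad E_{\mathbf t}=E_{t_m}\circ\cdots\circ E_{t_1},\qquad p_{\mathbf t}(\lambda)=\prod_{i=1}^m(1-t_i\lambda).$$

Let $\mathcal R(x)$ be the set of all points $E_{\mathbf t}(x)$, with $m\ge0$ arbitrary. A residual method can drive the residual to zero from every starting point only if

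$$\inf_{w\in\mathcal R(x)}\|F(w)\|=0\qquad\text{for every }x\in\mathbb R^n. \tag{4}$$

The following algorithm makes this necessary condition sufficient. It runs a given residual method $\mathcal M$, such as that of [2] or [10]. Alongside it, the algorithm makes random excursions whose intermediate points face no acceptance test.

**Algorithm 1.** *A residual method with random excursions*

**Step 0.** Choose $x_0\in\mathbb R^n$, $\epsilon\ge0$, and an integer $M\ge0$. Start $\mathcal M$ at $x_0$ and set $k:=0$.

**Step 1.** If $\|F(x_k)\|\le\epsilon$, stop.

**Step 2.** Let $\mathcal M$ continue for at most $M$ evaluations of $F$.

**Step 3.** Independently of the past, draw an integer $m\ge1$ with probability $2^{-m}$, and draw independent standard Cauchy variables $t_1,\dots,t_m$. Compute $E_{\mathbf t}(x_k)$ and its residual.

**Step 4.** Let $x^+$ have the smallest residual norm among the points evaluated in Steps 2 and 3. If $\|F(x^+)\|\le\|F(x_k)\|/2$, set $x_{k+1}=x^+$, and restart $\mathcal M$ there if $x^+$ came from Step 3. Otherwise set $x_{k+1}=x_k$. Set $k:=k+1$ and go to Step 1.

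**Remark 1.** Every evaluated point belongs to $\mathcal R(x_0)$. An iteration costs at most $M+2$ evaluations on average, and only a fixed number of vectors are stored in addition to those of $\mathcal M$. The algorithm uses neither derivatives nor the matrix $A$.

## 3 Convergence analysis

Norms are Euclidean. Assumption A1 holds throughout this section, and the others are imposed where stated.

**A1.** $F$ is continuous, and there is a nonsingular matrix $A$ such that $\|F(x)-Ax\|=o(\|x\|)$ as $\|x\|\to\infty$.

**A2.** The system (1) is symmetric.

**A3.** The function $\omega(r)=\sup_{\|x\|\ge r}\|J(x)-A\|$ satisfies the Dini condition $\int_1^\infty\omega(r)\,dr/r<\infty$.

**A4.** $A$ is symmetric, and for some $\Lambda\ge2$ we have $\|J(x)\|\le\Lambda$ and $\|F(x)-Ax\|\le\Lambda$ for all $x$. The eigenvalues of $A$ have moduli in $[1/\Lambda,\Lambda]$. Its negative eigenvalues, listed with multiplicity, are at least $1/\Lambda$ apart.

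By A1, the level sets of $\|F\|$ are compact. For each $\eta>0$ there is also a constant $C_\eta$ with $\|F(x)-Ax\|\le\eta\|x\|+C_\eta$ for all $x$. Induction on the number of steps therefore gives, as $r\to\infty$,

$$\frac{x_r}{r}\to v\quad\Longrightarrow\quad \frac{F(E_{\mathbf t}(x_r))}{r}\to A\,p_{\mathbf t}(A)v, \tag{5}$$

uniformly for $\mathbf t$ in bounded subsets of $\mathbb R^m$.

We use two topological theorems.

*Borsuk–Ulam* [13]. Every continuous odd map from the boundary of $[-1,1]^{d+1}$ to $\mathbb R^d$ has a zero.

*Poincaré–Miranda* [9]. Let $h_1,\dots,h_m$ be continuous on a product of $m$ compact intervals. Suppose that each $h_i$ is positive on one of the two faces on which the $i$th variable is at an endpoint, and negative on the other. Then the $h_i$ have a common zero.

### 3.1 Analysis of the symmetric case

Assume A1–A3. Then $A$ is symmetric, $J$ is bounded, and $F=\nabla V$ with $V(0)=0$. Let $P_+$ and $P_-$ be the orthogonal projections onto the positive and negative spectral subspaces of $A$. A *function of $A$* is a matrix that acts as a real scalar on each eigenspace of $A$.

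Call a set $S$ *invariant* if $E_t(S)\subseteq S$ for every real $t$. The closure of $\mathcal R(x_0)$ is invariant. Fix a nonempty closed invariant set $S$, and define the cone

$$K=\overline{\{sF(x):x\in S,\ s\in\mathbb R\}}.$$

We first show that $K$ inherits exact symmetries from $A$. We then map the distant part of $K$ continuously into $S$.

**Lemma 1.** *Let $Q$ be a function of $A$. For every sufficiently small $\delta>0$ there is a vector $\mathbf t$ with $p_{\mathbf t}(A)=\delta Q$.*

*Proof.* Let $\lambda_1,\dots,\lambda_q$ be the distinct eigenvalues of $A$. The map

$$\mathbf t\in\mathbb R^q\longmapsto(p_{\mathbf t}(\lambda_1),\dots,p_{\mathbf t}(\lambda_q))$$

vanishes at $(1/\lambda_1,\dots,1/\lambda_q)$. Its Jacobian there is diagonal, with nonzero entries $-\lambda_i\prod_{j\ne i}(1-\lambda_i/\lambda_j)$. Its image therefore contains a neighborhood of zero. □

**Lemma 2.** *If $v\in K$, then $\operatorname{dist}(rv,S)=o(r)$ as $r\to\infty$, and $Qv\in K$ for every function $Q$ of $A$.*

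*Proof.* If $v=sF(x)$ with $x\in S$, then $x+rv\in S$, so $\operatorname{dist}(rv,S)\le\|x\|$. The functions $v\mapsto\operatorname{dist}(rv,S)/r$ are $1$-Lipschitz, so the first assertion extends to all of $K$.

Now choose $x_r\in S$ with $x_r/r\to v$. By Lemma 1, choose $\mathbf t$ with $p_{\mathbf t}(A)=\delta A^{-1}Q$. The vectors $F(E_{\mathbf t}(x_r))/r$ lie in $K$ and converge to $\delta Qv$ by (5). □

**Lemma 3.** *There are $r_0>0$ and a continuous map $\Theta$ on $\{v:\|v\|\ge r_0\}$ such that $\Theta(v)=v+o(\|v\|)$ as $\|v\|\to\infty$, and $\Theta(v)\in S$ whenever $v\in K$.*

*Proof.* Put

$$\tilde\omega(r)=\frac1r\Big(\|F(0)\|+\int_0^r\omega(s)\,ds\Big).$$

This function is nonincreasing, dominates $\omega$, and satisfies the Dini condition by Fubini's theorem. Integration along a ray gives $\|F(x)-Ax\|\le\|x\|\,\tilde\omega(\|x\|)$.

By Lemma 1, fix $\delta\in(0,1)$ and $\mathbf t$ with $p_{\mathbf t}(A)=\delta I$, and let $\Phi=E_{\mathbf t}$. Each factor $I-t_iA$ is invertible. Hence there is $c>0$ such that, for large $\|x\|$, all intermediate points in the computation of $\Phi(x)$ have norms between $c\|x\|$ and $\|x\|/c$. Adding the errors of the individual steps and using the chain rule, we get for large $\|x\|$

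$$\|\Phi(x)-\delta x\|\le\delta\,\nu(\|x\|)\|x\|,\qquad \|D\Phi(x)-\delta I\|\le\delta\,\nu(\|x\|), \tag{6}$$

where $\nu(r)=C\tilde\omega(cr)$ for a constant $C$. Set $\nu_j(r)=\nu(\delta^{-j}r/2)$. Then

$$e(r):=\sum_{j\ge1}\nu_j(r)\le\frac1{\log(1/\delta)}\int_{r/2}^\infty\nu(s)\,\frac{ds}{s}\longrightarrow0\qquad(r\to\infty).$$

Choose $r_0$ so that $e(r_0)\le1/8$ and (6) holds for $\|x\|\ge r_0/2$. Define

$$\Phi_j(w)=\delta^{j-1}\Phi(\delta^{-j}w),\qquad \Theta_N(w)=\Phi_1\circ\cdots\circ\Phi_N(w)=\Phi^N(\delta^{-N}w).$$

Fix $v$ with $r=\|v\|\ge r_0$. On the ball $B(v,r/2)$, (6) shows that $\Phi_j$ is $(1+\nu_j(r))$-Lipschitz and moves points by at most $\frac32r\nu_j(r)$. These displacements sum to less than $r/4$. Thus every partial composition maps $B(v,r/4)$ into $B(v,r/2)$, and every $\Theta_N$ is $2$-Lipschitz on $B(v,r/4)$. In particular,

$$\|\Theta_{N+1}(v)-\Theta_N(v)\|\le3r\,\nu_{N+1}(r).$$

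So $\Theta(v)=\lim_N\Theta_N(v)$ exists. The map $\Theta$ is locally $2$-Lipschitz, and $\|\Theta(v)-v\|\le\frac32r\,e(r)$.

If $v\in K$, Lemma 2 gives points $w_N\in S$ with $\delta^Nw_N\to v$. The points $\Phi^N(w_N)=\Theta_N(\delta^Nw_N)$ lie in $S$. They converge to $\Theta(v)$ by the uniform Lipschitz bound, so $\Theta(v)\in S$. □

**Lemma 4.** *There is $\beta>0$ such that $V(x)<-\beta$ implies $P_-F(x)\ne0$, and $V(x)>\beta$ implies $P_+F(x)\ne0$.*

*Proof.* We have

$$V(x)=\int_0^1\langle F(sx),x\rangle\,ds=\tfrac12\langle Ax,x\rangle+o(\|x\|^2). \tag{7}$$

On the set where $P_-F(x)=0$, A1 gives $P_-x=o(\|x\|)$. By (7), $V$ is positive at all sufficiently distant points of this set, so it is bounded below on the set. In the same way, $V$ is bounded above on the set where $P_+F(x)=0$. □

**Theorem 1.** *Let A1–A3 hold. Then every nonempty closed invariant set contains a solution of (1). In particular, for every $x_0$ the closure of $\mathcal R(x_0)$ contains a solution, and (4) holds.*

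*Proof.* Suppose that $S$ contains no solution. Since the level sets of $\|F\|$ are compact, $\|F\|\ge a>0$ on $S$.

Let $\varphi_\tau$ be the flow of $\dot x=-F(x)$. It exists for all real $\tau$ because $F$ is Lipschitz. Euler's method gives $\varphi_\tau(x)=\lim_m(E_{\tau/m})^m(x)$, so $S$ is invariant under the flow in both time directions. Moreover,

$$\frac{d}{d\tau}V(\varphi_\tau(x))\le-a^2\qquad(x\in S). \tag{8}$$

Let $U=P_+-P_-$ and $C_j=[-1,1]^j$. For every $j\ge0$ we construct a continuous map $h_j:C_j\to K\setminus\{0\}$ such that

$$h_j(-s)=Uh_j(s)\ \text{ on }C_j,\qquad P_-h_j(s)\ne0\ \text{ on }\partial C_j. \tag{9}$$

The cube $C_0$ is a point with empty boundary. Following the flow backward and using (8), we find $x\in S$ with $V(x)>\beta$. By Lemmas 2 and 4, $h_0=P_+F(x)$ belongs to $K\setminus\{0\}$. It is fixed by $U$.

Suppose that $h_j$ has been constructed. By compactness and (9), we can choose $L>0$ so large that

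$$\psi=(P_++LP_-)h_j$$

satisfies $\langle A\psi(s),\psi(s)\rangle<0$ on $\partial C_j$. By Lemma 2, $\psi$ takes values in $K\setminus\{0\}$, and $\psi(-s)=U\psi(s)$.

By Lemma 3, $\Theta(r\psi(s))/r\to\psi(s)$ uniformly on $C_j$. In view of (7), there is $r_1>0$ such that, for all $r\ge r_1$,

$$\Theta(r\psi(s))\in S\ \ (s\in C_j),\qquad V(\Theta(r\psi(s)))<-\beta\ \ (s\in\partial C_j). \tag{10}$$

Put $w(s)=\Theta(r_1\psi(s))$. By (8) and compactness, there is $T>0$ with

$$V(\varphi_T(w(s)))<-\beta\qquad(s\in C_j). \tag{11}$$

On $C_j\times[0,1]$ define

$$h_{j+1}(s,\tau)=
\begin{cases}
A\psi(s), & \tau=0,\\[4pt]
\dfrac{2\tau}{r_1}\,F\Big(\Theta\Big(\dfrac{r_1}{2\tau}\psi(s)\Big)\Big), & 0<\tau\le\frac12,\\[10pt]
\dfrac1{r_1}\,F\big(\varphi_{(2\tau-1)T}(w(s))\big), & \frac12\le\tau\le1.
\end{cases}$$

The formulas agree at $\tau=1/2$, and continuity at $\tau=0$ follows from A1 and Lemma 3. For $\tau>0$, each value is a positive multiple of the residual at a point of $S$, so it lies in $K\setminus\{0\}$. The same holds for $\tau=0$ by Lemma 2.

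On $\partial C_j\times\{0\}$ we have $P_-A\psi\ne0$ by (9). On the rest of $\partial C_j\times[0,1]$, and on $C_j\times\{1\}$, the residual is taken at a point with $V<-\beta$, by (8), (10), and (11). Lemma 4 then gives $P_-h_{j+1}\ne0$ there.

For $\tau<0$, set $h_{j+1}(s,\tau)=Uh_{j+1}(-s,-\tau)$. These values lie in $K\setminus\{0\}$ by Lemma 2. The two halves agree at $\tau=0$, because $UA\psi(-s)=A\psi(s)$. Hence $h_{j+1}$ satisfies (9), and the induction is complete.

Let $d$ be the rank of $P_-$. Since $P_-U=-P_-$, the restriction of $P_-h_{d+1}$ to $\partial C_{d+1}$ is a continuous odd map into a $d$-dimensional space. By (9) it has no zero. This contradicts the Borsuk–Ulam theorem. □

**Corollary 1.** *Let A1–A3 hold, and let $J$ be nonsingular at every solution. Then from every $x_0$ some sequence of the form (2) converges to a solution.*

*Proof.* Let $x^*$ be a solution in the closure of $\mathcal R(x_0)$. The derivative of $E_{-t}\circ E_t$ at $x^*$ is $I-t^2J(x^*)^2$, which has norm less than one for small $t>0$. Thus this map is a contraction on a ball about $x^*$. Enter that ball in finitely many steps, and then alternate the step lengths $t$ and $-t$. □

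### 3.2 Analysis of the general case

For linear systems with $n$ distinct real eigenvalues, the reciprocal eigenvalues are step lengths that give termination in $n$ steps. Finite termination turns out to survive every continuous perturbation allowed by A1.

Replacing $F(x)$ by $W^{-1}F(Wx)$, with $W$ invertible, preserves residual steps. We may therefore choose any basis.

**Lemma 5.** *Let A1 hold with $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and distinct $\lambda_i$. Suppose that $\mathcal I=\{i:F_i(x)\ne0\}$ is nonempty. Then $|\mathcal I|+1$ residual steps lead from $x$ either to a solution or to a point at which the support of $F$ strictly contains $\mathcal I$.*

*Proof.* Let $u=F(x)$. For $i\in\mathcal I$, choose pairwise disjoint compact intervals with $1/\lambda_i$ in their interiors, and let $\mathcal T$ be their product. Define

$$G^r(\mathbf t)=\frac1r\,F\big(E_{\mathbf t}(x+ru)\big),\qquad \mathbf t\in\mathcal T.$$

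The point $x+ru$ is one residual step from $x$. By (5), uniformly on $\mathcal T$ as $r\to\infty$, we have $G_i^r\to0$ for $i\notin\mathcal I$ and

$$G_i^r(\mathbf t)\to\lambda_iu_i(1-t_i\lambda_i)\prod_{l\in\mathcal I\setminus\{i\}}(1-t_l\lambda_i)\qquad(i\in\mathcal I).$$

The last product does not vanish on $\mathcal T$. The limit therefore has strictly opposite signs on the two faces belonging to $t_i$. For large $r$, the same is true of the functions

$$G_i^r-\sum_{l\notin\mathcal I}|G_l^r|,\qquad i\in\mathcal I.$$

By the Poincaré–Miranda theorem, these functions have a common zero. If the sum vanishes there, then $G^r=0$. Otherwise all components indexed by $\mathcal I$, and at least one other component, are nonzero. □

**Theorem 2.** *Let $A$ be a real nonsingular $n\times n$ matrix.*

*(a) If $A$ has $n$ distinct real eigenvalues, then for every $F$ satisfying A1 and every $x_0$, at most $n(n+3)/2$ residual steps reach an exact solution. If no component of $F(x_0)$ in an eigenbasis of $A$ vanishes, then $n+1$ steps suffice.*

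*(b) Otherwise, there are a smooth $F$ with $F(x)-Ax$ bounded and a closed invariant set with nonempty interior on which $\|F\|$ is bounded away from zero.*

*Proof.* (a) Work in an eigenbasis and apply Lemma 5 repeatedly. The support grows until a solution is reached, so the number of steps is at most $\sum_{j=1}^n(j+1)=n(n+3)/2$. If the initial support is full, one application suffices.

(b) The matrix $A^T$ has a two-dimensional invariant subspace on which it does not have two distinct real eigenvalues. It is spanned by the real and imaginary parts of a nonreal eigenvector, by two eigenvectors for a repeated eigenvalue, or by a Jordan chain of length two. In a suitable basis we can thus write $x=(y,z)$ with $y\in\mathbb R^2$, so that the first two components of $Ax$ are $By$, where $B$ does not have two distinct real eigenvalues.

The quadratic form $\det(y,By)$ is semidefinite. Indeed, if it were indefinite, its two null lines would be eigenlines for the same eigenvalue. Then $B$ would be scalar and the form would be zero. After a reflection of the $y$-plane, assume that $\det(y,By)\ge0$.

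Let $\kappa=\|B\|>0$ and $y^\perp=(-y_2,y_1)$. Choose a smooth map $b:\mathbb R^2\to\mathbb R^2$ with

$$b(y)=\frac{\kappa y^\perp-By}{\|y\|}\qquad(\|y\|\ge1),$$

and put $F(x)=Ax+(b(y),0)$. For $r=\|y\|\ge1$, the first two components of $F$ are

$$G(y)=\Big(1-\frac1r\Big)By+\frac{\kappa}{r}\,y^\perp.$$

It follows that $\det(y,G(y))\ge\kappa r\ge\|G(y)\|$, and the first of these inequalities gives $\|G(y)\|\ge\kappa$. The line $y+\mathbb RG(y)$ has distance $\det(y,G(y))/\|G(y)\|\ge1$ from the origin. Hence $\{x:\|y\|\ge1\}$ is invariant, and $\|F\|\ge\kappa$ on it. □

When $A$ is symmetric, weighting the equations removes the obstruction in (b).

**Corollary 2.** *Let A1 hold with $A$ symmetric. For almost every positive diagonal matrix $D$ and for every $x_0$, at most $n(n+3)/2$ residual steps for the equivalent system $DF(x)=0$ reach an exact solution.*

*Proof.* The matrix $DA$ is similar to $D^{1/2}AD^{1/2}$, so its eigenvalues are real. Choi, Huang, Li, and Sze [7] prove that for every invertible complex matrix $A$ there is an invertible complex diagonal $D$ such that $AD$, and hence $DA$, has distinct eigenvalues. The discriminant of the characteristic polynomial of $DA$ is therefore a nonzero polynomial in the entries of $D$. It is nonzero for almost every positive $D$, and Theorem 2(a) applies. □

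### 3.3 Analysis of the large-scale case

The number of steps in Theorem 2 grows with $n$. For symmetric systems, descent on the potential controls the whole positive spectral subspace, so only the negative eigenvalues need individual treatment.

**Theorem 3.** *Let A2 and A4 hold, and let $d$ be the number of negative eigenvalues of $A$. Let $\|x_0\|\le\rho$ and $0<\epsilon\le1$. Then some sequence of at most $C\epsilon^{-2}$ residual steps from $x_0$ reaches a point with $\|F\|\le\epsilon$, where $C$ depends only on $\Lambda$ and $\rho$. At most $d(d+1)/2$ of the step lengths lie in $[-2\Lambda,0)$, and all the others equal $1/\Lambda$.*

*Proof.* A4 implies $d\le\Lambda^2$. Let $y_1,\dots,y_d$ be the coordinates of $x$ along orthonormal eigenvectors for the negative eigenvalues $\lambda_1,\dots,\lambda_d$, and let $z=P_+x$. The potential with $V(0)=0$ satisfies $|V(x)-\frac12\langle Ax,x\rangle|\le\Lambda\|x\|$. Completing squares gives

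$$-C_0(1+\|y\|^2)\le V(x)\le C_0(1+\|z\|^2), \tag{12}$$

where $C_0$ depends only on $\Lambda$.

Call a step of length $1/\Lambda$ *short*, and mark its result by a prime. By A4,

$$V(x')\le V(x)-\frac{\|F(x)\|^2}{2\Lambda},\qquad \|z'\|\le(1-\Lambda^{-2})\|z\|+1. \tag{13}$$

If $\sigma=\pm1$ and $\sigma y_i\ge\Lambda^2$, then also

$$\sigma y_i'-\Lambda^2\ge(1+\Lambda^{-2})(\sigma y_i-\Lambda^2). \tag{14}$$

The numbers $1/\lambda_i$ are at least $\Lambda^{-3}$ apart. Let $\mathcal T_i\subset[-2\Lambda,0)$ be the closed interval with center $1/\lambda_i$ and half-length $\Lambda^{-3}/4$. For $\mathcal I\subseteq\{1,\dots,d\}$, put $\mathcal T_{\mathcal I}=\prod_{i\in\mathcal I}\mathcal T_i$. On the two faces belonging to $t_i$, the function $p_{\mathbf t}(\lambda_i)$ has opposite signs and modulus at least $c_1=(\Lambda^{-4}/4)^d$. Since $F(x)-Ax$ is bounded, there is $C_1$, depending only on $\Lambda$, with

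$$\|p_{\mathbf t}(A)\|\le C_1,\qquad\|E_{\mathbf t}(x)-p_{\mathbf t}(A)x\|\le C_1 \tag{15}$$

for all $x$, all $\mathcal I$, and all $\mathbf t\in\mathcal T_{\mathcal I}$. Set

$$Y=\frac{C_1+\Lambda^2+1}{c_1},\qquad Z=\max\{\rho,2\Lambda^2\},\qquad Z_1=C_1(Z+1).$$

Choose an integer $N=O(\epsilon^{-2})$, with a constant depending only on $\Lambda$ and $\rho$, such that

$$(1+\Lambda^{-2})^N\ge Y,\qquad(1-\Lambda^{-2})^NZ_1\le\Lambda^2,\qquad\frac{N\epsilon^2}{2\Lambda}>C_0(2+Z_1^2+dY^2). \tag{16}$$

We proceed in rounds. A round starts at a point with $\|z\|\le Z$. Put $\mathcal I=\{i:|y_i|\ge Y\}$, take steps $\mathbf t\in\mathcal T_{\mathcal I}$, and then take $N$ short steps. If $\mathcal I$ is empty, only the short steps are taken.

Let $i\in\mathcal I$. On the two faces belonging to $t_i$, (15) shows that after the steps $\mathbf t$ the coordinate $y_i$ has opposite signs and modulus at least $\Lambda^2+1$. By (14) and (16), at the end of the round it exceeds $Y$ on one face and is below $-Y$ on the other. The Poincaré–Miranda theorem gives a vector $\mathbf t$ for which the round ends with

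$$y_i=Y\qquad(i\in\mathcal I).$$

Use this vector. Before the short steps we have $\|z\|\le Z_1$. After them we have $\|z\|\le Z$, by (13) and (16).

Suppose that no point of the round has $\|F\|\le\epsilon$. By (12), (13), and (16), the last point then satisfies $V<-C_0(1+dY^2)$, and hence $\|y\|^2>dY^2$. Some coordinate has $|y_l|>Y$, and necessarily $l\notin\mathcal I$. The next round therefore starts with a strictly larger set $\mathcal I$.

It follows that one of the first $d+1$ rounds reaches $\|F\|\le\epsilon$. There are at most $(d+1)N$ short steps and at most $0+1+\dots+d$ other steps. □

### 3.4 Convergence of Algorithm 1

**Theorem 4.** *Let A1 hold.*

*(a) Suppose that A2 and A3 hold, or that A2 and A4 hold, or that $A$ has $n$ distinct real eigenvalues. Run Algorithm 1 with $\epsilon=0$ from any $x_0$. With probability one, it either stops at a solution or generates a bounded sequence with $F(x_k)\to0$.*

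*(b) Suppose that A2 and A4 hold, $\|x_0\|\le\rho$, and $0<\epsilon\le1$. Then the expected number of evaluations is at most $1+(M+2)\exp(C\epsilon^{-4})$, where $C$ depends only on $\Lambda$ and $\rho$.*

*Proof.* (a) Property (4) holds by Theorem 1, 3, or 2, respectively. Let $F(x)\ne0$. For some $m\ge1$, the set of $\mathbf t\in\mathbb R^m$ with $\|F(E_{\mathbf t}(x))\|<\|F(x)\|/2$ is then nonempty and open. Thus an excursion from $x$ halves the residual with a probability $\pi(x)>0$.

Given the history up to iteration $k$, the probability that the next $N$ iterations all leave $x_k$ unchanged is at most $(1-\pi(x_k))^N$. This tends to zero. Taking a union over $k$, we see that almost surely the algorithm stops or halves the residual infinitely often. All iterates $x_k$ lie in the compact set $\{x:\|F(x)\|\le\|F(x_0)\|\}$.

(b) Here $C$ denotes constants depending only on $\Lambda$ and $\rho$. We have $\|F(x_k)\|\le\Lambda(\rho+1)$, and hence $\|x_k\|\le\Lambda^2(\rho+2)$. If $\|F(x_k)\|>\epsilon$, Theorem 3 gives a vector $\mathbf t\in[-2\Lambda,2\Lambda]^m$ with

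$$1\le m\le C\epsilon^{-2},\qquad\|F(E_{\mathbf t}(x_k))\|\le\epsilon/4.$$

For $|t|\le3\Lambda$, the map $E_t$ is $(1+3\Lambda^2)$-Lipschitz and increases the residual norm by at most that factor. Changing one $t_i$ by $\Delta$ within this range therefore changes the final residual by at most

$$\Lambda(1+3\Lambda^2)^{m-1}\|F(x_k)\|\,|\Delta|.$$

So all the $t_i$ may be changed by up to $\exp(-C\epsilon^{-2})$ while the final residual norm remains at most $\epsilon/2$. Step 3 draws such a vector with probability at least $\exp(-C\epsilon^{-4})$, and the algorithm then stops at the next Step 1. This bounds the expected number of iterations. Given the past, each iteration costs at most $M+2$ evaluations on average. □

## 4 Examples

We report no numerical experiments. The following three examples show the limits of the results.

**Example 1: symmetry cannot be removed from Theorem 1.** Take $n=2$ and $A=I$ in the proof of Theorem 2(b). Then

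$$F(x)=x+\frac{x^\perp-x}{\|x\|}\qquad(\|x\|\ge1).$$

Here $\|J(x)-I\|=O(1/\|x\|)$, so A1 and A3 hold. Every residual sequence that starts outside the unit disc stays outside the open disc and has $\|F(x_k)\|\ge1$.

**Example 2: compact level sets cannot replace asymptotic linearity.** The map

$$F(x)=(x_1^2-x_2^2+1,\,-2x_1x_2)$$

is the gradient of $x_1^3/3-x_1x_2^2+x_1$. Since $\|F(x)\|=|(x_1+\mathrm ix_2)^2+1|$, all level sets of $\|F\|$ are compact. There are two nondegenerate solutions, $(0,\pm1)$. However, the line $x_2=0$ is invariant, and $\|F\|\ge1$ on it.

**Example 3: bounded nonmonotonicity is not enough.** Let $\Gamma\ge1$. We construct a system satisfying A2, A4, and the hypothesis of Theorem 2(a), for which every residual sequence from $x_0=0$ with $\|F(x_k)\|\le\Gamma\|F(x_0)\|$ has residual bounded away from zero.

Choose a smooth function $\theta$ such that $\theta'(s)=s^2$ near zero, $\theta'(s)=2s$ for large $|s|$, and $\theta'$ vanishes only at $0$ and $-1$. Let $H$ be a diffeomorphism of the plane that is the identity near the origin and outside a disc, with $H(0,1)=(-1,0)$. Let $\chi$ be smooth, compactly supported, and equal to one near the origin. Define

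$$F^\delta=\nabla\Big(\theta(H_1(x))+\tfrac12H_2(x)^2+\delta x_1\chi(x)\Big).$$

The stated assumptions hold with $A=\operatorname{diag}(2,1)$.

The only zeros of $F^0$ are $(0,0)$ and $(0,1)$, and $F^\delta\to F^0$ uniformly as $\delta\downarrow0$. Hence the set $\{\|F^\delta\|\le\Gamma\delta\}$ lies in two discs about these points, of a radius $r$ that tends to zero with $\delta$. In the first disc, $F^\delta(x)=(\delta+x_1^2,\,x_2)$. Thus $\|F^\delta(0)\|=\delta$, and at points of the level set in this disc the residual line has slope at most $\Gamma$ in absolute value.

For small $\delta$, such a line misses the second disc. A residual sequence confined to the level set therefore stays in the first disc, where $\|F^\delta\|\ge\delta$.

On its own, the relaxed line search of [2] keeps the residual within a fixed multiple of its initial value. By Example 3, no choice of trial step lengths lets it solve all systems covered by Theorem 4. This is why the excursions in Algorithm 1 have no intermediate acceptance test.

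## 5 Conclusion

For symmetric systems whose Jacobian tends to a nonsingular limit at a Dini rate, the residual direction is enough to approach a solution from every starting point. On this class, stagnation at a point that satisfies only (3) is caused by the step rule. For general continuous asymptotically linear systems, the same guarantee holds for all perturbations exactly when the limiting matrix has simple real spectrum, and exact termination is then possible.

Three questions remain open. We do not know whether A3 can be omitted from Theorem 1 without weighting the equations. The worst-case number of steps in Theorem 2(a) lies between $n$, which linear systems already require, and $n(n+3)/2$. Finally, the search for step lengths in Algorithm 1 is crude: its bound is independent of $n$ but exponential in a power of $1/\epsilon$. Exponential query lower bounds are known for the related problem of stationary points in min-max optimization [5], so an efficient search may need further structure.
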